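# Factors behind Faint Modes: A Low-Degree Barrier for Modal Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The modal factor model of Sun and Tu (2024) requires the peak of every error density to stand out by a fixed amount. This paper asks how far that amount, $\gamma$, can shrink. We consider a fixed number $r$ of factors, bounded factors and loadings, independent errors whose densities have three bounded derivatives, and a panel with both dimensions of order $L$. The common component can be estimated uniformly consistently when $\gamma\gg(\log L/L)^{3/7}$, but not when $\gamma$ is a small multiple of this quantity. A semidefinite relaxation is consistent in polynomial time when $\gamma\gg(\log L/L)^{3/(7+r)}$. The main result is a lower bound with the latter exponent. If $r\le 8$ and $\gamma\le cD^{-3/2}L^{-3/(7+r)}$, no estimator whose entries are sums of functions of at most $D$ observations is uniformly consistent. The gap is present with one factor, widens with each further factor up to eight, and disappears when the factors are observed. The lower bound is unconditional for this class of estimators. For general polynomial-time algorithms it is evidence of hardness, not a proof.

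## 1 Introduction

Factor models summarize a large panel by a few unobserved common variables. Their popularity owes much to computation, since factors in the conditional mean can be extracted by one eigendecomposition (Bai and Ng, 2002). Factors in other features of the distribution, such as the quantile factors of Chen, Dolado and Gonzalo (2021), are estimated by solving nonconvex problems.

Sun and Tu (2024) introduce a factor model for the conditional mode. Their modal factor analysis (MFA) estimator is the global maximizer of a kernel objective. They show that it converges at rate $L^{2/7}$, where $L=\min\{N,T\}$, and they compute it by a local ascent method with random starts. Their error densities may be heterogeneous and multimodal, and need no moments. However, the curvature at the mode and the margin by which the mode beats its competitors must stay bounded away from zero.

This paper determines how far that requirement can be relaxed. We call a mode *faint* when its prominence $\gamma$, defined in (2.1), decreases with the sample size. The answer depends on whether the estimator has to be computed. In the following summary, $r$ is fixed, factors and loadings are bounded, errors are independent with densities having three bounded derivatives, and $N\asymp T$. The theorems cover any integer smoothness $s\ge2$.

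First, we find the statistical threshold. With a suitable kernel, the global maximizer is consistent when $\gamma\gg(\log L/L)^{3/7}$. No estimator improves on this order.

Second, we give a polynomial-time estimator that is consistent when $\gamma\gg(\log L/L)^{3/(7+r)}$. It solves one semidefinite program and needs no starting value.

Third, and mainly, we prove that for $r\le8$ the exponent $3/(7+r)$ cannot be improved by low-degree estimators. These are arbitrary sums of functions of at most $D$ observations each, where $D$ may be a small power of $L$. In our example the factors are strong, and the distribution of an observation is a known function of its mode. Yet every low-degree statistic is asymptotically uncorrelated with every function of a given loading and factor. The hard region includes values of $\gamma$ at which the global maximizer with the Gaussian kernel, the kernel used by Sun and Tu, is consistent.

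This paper is related to two literatures. The first concerns optimal rates. Lower bounds for a single mode go back to Has'minskii (1979), whose idea of perturbing a density by a narrow bump we use. Modal regression with observed regressors is studied by Kemp and Santos Silva (2012) and Yao and Li (2014), and Liu (2026) gives a minimax bound for quantile factors. We know of no earlier computational lower bound for modal factor models.

The second concerns low-degree methods (Hopkins, 2018; Kunisky, 2025). We use the cumulant bound of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). Luo and Gao (2024) and Chin et al. (2025) apply such bounds to graphons and to block models with many communities. The closest phenomenon is the gap in multi-frequency synchronization. There, Kireeva, Bandeira and Kunisky (2024) treat detection with a fixed number of frequencies, and Li (2026) treats estimation with a subpolynomial number, conditionally on the low-degree conjecture. A faint mode spreads its information over polynomially many frequencies, and the inner product of a loading and a factor does not have the compact group structure used in those papers. Our main technical step, Lemma C.3, controls the resulting integrals over all graphs and produces the dependence on $r$.

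Section 2 presents the model, the example and the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

*Notations.* Let $L=\min\{N,T\}\ge2$ and $U=\max\{N,T\}$. For a matrix $A$, we write $A'$, $\|A\|$ and $\|A\|_S$ for its transpose, Frobenius norm and spectral norm. The letter $i$ always indexes a series and $t$ a period. The $N$ series and $T$ periods together are called *vertices*. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $r,s,B,M$ and the fixed functions introduced below.

## 2 The model and estimation

Section 2.1 gives the model and the example behind both lower bounds. Section 2.2 defines two estimators, and Section 2.3 defines the low-degree class.

### 2.1 The modal factor model with faint modes

We observe
$$X_{it}=\theta_{it}+e_{it},\qquad \theta_{it}=\lambda_i'f_t,\qquad i\le N,\ t\le T,$$
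where $\lambda_i,f_t\in\mathbb R^r$ are unknown parameters and $e_{it}$ has an unknown density $g_{it}$. The modes have *prominence* $\gamma>0$ if
$$g_{it}(0)-g_{it}(u)\ge\gamma\min\{u^2,1\}\qquad\text{for all }u,i,t.\tag{2.1}$$
The target is $\Theta=(\theta_{it})$, and the loss is $d^2(\hat\Theta,\Theta)=\|\hat\Theta-\Theta\|^2/(NT)$. Throughout, fix an integer $s\ge2$ and constants $M>0$ and $B\ge2$, and let $\mathcal B=[-B,B]^r$.

**Example 2.1.** Fix the following objects, which do not depend on $N$ or $T$.

(a) A smooth density $p_0>0$ that equals its maximum $c_0$ on $[-4r-1,4r+1]$ and whose derivatives of orders $0,\dots,s$ are bounded by $M/2$. A wide dilation of a flat-topped density will do.

(b) An even $C^\infty$ function $k$ supported in $[-1,1]$ such that
$$k(0)=1,\qquad 1-k(u)\ge\tfrac12\min\{u^2,1\},\qquad \int u^jk(u)\,du=0\quad(0\le j<3r).$$
To construct it, multiply $1-u^2$ by an even cutoff supported in $[-\delta,\delta]$. The moments of the product are $O(\delta)$. Cancel them with an even function of size $O(\delta)$ supported in $\{1/2<|u|<1\}$, and take $\delta$ small.

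(c) Two densities on $\mathbb R^r$, each a product of even $C^\infty$ densities supported in $\{1/2\le|x|\le2\}$.

Draw the $\lambda_i$ from the first density in (c) and the $f_t$ from the second, all independently. Given them, draw the $X_{it}$ independently with densities $p_{\theta_{it}}$, where
$$p_\theta(x)=p_0(x)+\epsilon h^s\,k\Big(\frac{x-\theta}{h}\Big),\qquad 0<h\le1.\tag{2.2}$$

Note that $|\theta_{it}|\le4r$. We always take $\epsilon$ below a small constant. Then $p_\theta$ is a density, $|p_\theta/p_0-1|\le1/2$, and the derivatives of $p_\theta$ up to order $s$ are bounded by $M$. Moreover,
$$p_\theta(\theta)-p_\theta(\theta+u)\ge\epsilon h^s\{1-k(u/h)\},$$
so (2.1) holds with $\gamma=\epsilon h^s/2$.

The factors in this example are strong, since the second moment matrices of $\lambda_i$ and $f_t$ are fixed and positive definite. The error densities are not unimodal, which Sun and Tu (2024) expressly permit.

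### 2.2 Estimating the common component

For a kernel $K$, write $K_h(u)=K(u/h)/h$. The MFA estimator $\hat\Theta$ maximizes
$$\mathbb M(\Theta^*)=\frac1{NT}\sum_{i,t}K_h(X_{it}-\theta^*_{it})\tag{2.3}$$
over all matrices with entries $\theta_{it}^*=a_i'b_t$, where $a_i,b_t\in\mathcal B$. We omit the usual normalization because only the products matter here.

The second estimator relaxes (2.3).

**The relaxed MFA algorithm.**

**Step 1.** Let $\mathcal Q\subset\mathcal B$ be a regular grid of mesh at most $h^s$, with $q\le Ch^{-sr}$ points. Form the $q\times q$ matrices $S_{it}(a,b)=K_h(X_{it}-a'b)$, $a,b\in\mathcal Q$.

**Step 2.** Let $\mathcal Z$ be the set of positive semidefinite matrices $Z$ with nonnegative entries and $q\times q$ blocks $Z_{vw}$, indexed by pairs of vertices, such that
$$Z_{vv}\text{ is diagonal},\qquad \operatorname{tr}Z_{vv}=1,\qquad Z_{vw}\mathbf 1=Z_{vv}\mathbf 1 .$$
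Find $\hat Z\in\mathcal Z$ that maximizes, up to an additive error $h^s$,
$$\langle S,Z\rangle=\frac1{NT}\sum_{i,t}\sum_{a,b}S_{it}(a,b)Z_{it}(a,b).$$

**Step 3.** Return $\tilde\Theta$ with entries $\tilde\theta_{it}=\sum_{a,b}\hat Z_{it}(a,b)\,a'b$.

**Remark 2.1.** (i) Each block $Z_{it}$ is a probability distribution for the pair $(\lambda_i,f_t)$. This is the standard relaxation of a problem with pairwise constraints; see Raghavendra (2008) and Bandeira et al. (2020).

(ii) At the bandwidth used below, $q\le CL^{r/2}$. Consider the matrix with diagonal blocks $I/q$ and all entries of the other blocks equal to $q^{-2}$. The set $\mathcal Z$ is bounded and contains the ball of radius $q^{-2}$ around this matrix, within the affine space defined by the equalities. The ellipsoid method therefore performs Step 2 in time polynomial in $N+T$ for fixed $r$.

(iii) Factors and loadings can be read from the best rank-$r$ approximation of $\tilde\Theta$, which at most doubles $d(\tilde\Theta,\Theta)$.

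### 2.3 Estimators of low degree

A statistic has *degree at most $D$* if it is a sum of measurable functions, each depending on at most $D$ of the observations $X_{it}$. This notion is known as coordinate degree (Hopkins, 2018; Kunisky, 2025). An estimator of $\Theta$ has degree at most $D$ if each of its entries does.

The class contains all polynomials of degree $D$ in arbitrary transformations of single observations. In particular, it contains the output of $D$ steps of unnormalized power iteration on any matrix built from the values $K_h(X_{it}-x)$ and their derivatives, using any number of locations and bandwidths.

## 3 Asymptotic properties

This section gives the statistical threshold, the guarantee for the relaxation, and the low-degree lower bound.

### 3.1 The statistical threshold

**Assumption 1** (Factors and loadings). $\lambda_i,f_t\in\mathcal B$ for all $i,t$.

**Assumption 2** (Errors). The $e_{it}$ are independent. Each $g_{it}$ is $s$ times continuously differentiable, with $\sup_u|g_{it}^{(j)}(u)|\le M$ for $0\le j\le s$.

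**Assumption 3** (Kernel). $K$ is bounded and Lipschitz, $\int K=1$, $\int|u|^s|K(u)|\,du<\infty$, and $\int u^jK(u)\,du=0$ for $1\le j<s$.

Let $\mathcal P(\gamma)$ be the class of models satisfying Assumptions 1 and 2 and (2.1). For $s=3$, requiring (2.1) for some fixed $\gamma$ is equivalent to Assumption 3(ii) and (iv) of Sun and Tu (2024). They also allow mixing over time. Our lower bounds carry over to any such larger class, while our upper bounds use independence.

**Theorem 3.1.** *Let $\gamma_{\rm stat}=(\log L/L)^{s/(2s+1)}$.*

*(a) Under Assumption 3, with $h=(\log L/L)^{1/(2s+1)}$,*
$$\sup_{\mathcal P(\gamma)}E\,d^2(\hat\Theta,\Theta)\le C\gamma_{\rm stat}/\gamma .$$

*(b) If $\gamma\le c\gamma_{\rm stat}$ and $L$ is sufficiently large, every estimator has maximal risk at least $1/64$ over $\mathcal P(\gamma)$.*

**Remark 3.1.** (i) The Gaussian kernel satisfies Assumption 3 with $s=2$. Hence, for every $s\ge2$, the Gaussian MFA estimator with $h=(\log L/L)^{1/5}$ is consistent when $\gamma\gg(\log L/L)^{2/5}$.

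(ii) If the factors are observed, (2.3) separates across series, and each series can be handled by searching a grid of mesh $L^{-2}$. The proof of (a) applies to this estimator. Thus $\gamma_{\rm stat}$ is attained in polynomial time when the factors are known.

### 3.2 Consistency in polynomial time

**Theorem 3.2.** *Suppose that $K$ satisfies Assumption 3, is $C^\infty$ and is supported in $[-1,1]$. If $\log U\le L$ and $h=(\log U/L)^{1/(2s+1+r)}$, then*
$$\sup_{\mathcal P(\gamma)}E\,d^2(\tilde\Theta,\Theta)\le\frac C\gamma\Big(\frac{\log U}{L}\Big)^{s/(2s+1+r)} .$$

**Remark 3.2.** Relaxation does not raise the population objective, because the true common component maximizes every entry's density separately. It remains to bound the noise uniformly over $\mathcal Z$, a scheme used for block models by Guédon and Vershynin (2016). Lemma B.1 shows that the noise depends on the number $h^{-r}$ of distinguishable loadings, although the grid is much finer.

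### 3.3 The low-degree barrier

**Theorem 3.3.** *Let $D\ge1$ be an integer.*

*(a) Suppose that $r\le2s+2$. In Example 2.1, take $h=U^{-1/(2s+1+r)}$ and $\epsilon\le cD^{-3/2}$. For every $(i,t)$, every square-integrable function $Y$ of $(\lambda_i,f_t)$, and every square-integrable statistic $V$ of degree at most $D$,*
$$\operatorname{Cov}(Y,V)^2\le C\epsilon^2\operatorname{Var}(Y)\operatorname{Var}(V).$$

*(b) For any $r$, let $r_*=\min\{r,2s+2\}$. If*
$$\gamma\le cD^{-3/2}U^{-s/(2s+1+r_*)},$$
*then every estimator of degree at most $D$ has maximal risk at least $1/32$ over $\mathcal P(\gamma)$.*

For $s=3$, $r\le8$, $N\asymp T$ and $\gamma=L^{-\beta}$, the three theorems give the following picture.

| Range of $\beta$ | Uniformly consistent estimation of $\Theta$ |
|---|---|
| $0<\beta<\frac3{7+r}$ | Possible in polynomial time |
| $\frac3{7+r}<\beta<\frac37$ | Possible, but not with degree $L^\delta$ for any $\delta<\frac23\big(\beta-\frac3{7+r}\big)$ |
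| $\beta\ge\frac37$ | Impossible |

**Remark 3.3.** (i) Since $3/(7+r)\le3/8<2/5$, the Gaussian MFA estimator is consistent in part of the middle range. There, no estimator of the stated degree can approximate it in mean square uniformly over the class.

(ii) The exponents have a simple interpretation. A peak of height $\gamma$ can have width $h=\gamma^{1/s}$, and one series then carries information of order $L\gamma^2h$ about it. Exhaustive search needs this to exceed the logarithm of the number $h^{-r}$ of candidate loadings. Low-degree estimators need it to exceed that number itself, up to powers of $D$.

(iii) The restriction $r\le2s+2$ enters only in (C.3), where each edge that closes a cycle contributes a factor $h^{2s+2-r}$. For larger $r$ the gap persists by part (b), but the exponents in Theorems 3.2 and 3.3 no longer agree.

(iv) Theorem 3.3 uses no conjecture, but it does not cover all polynomial-time algorithms. We do not claim that the relaxation, or the ascent algorithm of Sun and Tu, has low degree. General implications from low-degree bounds to computational hardness have counterexamples (Jia and Vijayaraghavan, 2026; Mao, 2026).

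## 4 Conclusions

With three bounded derivatives, independent errors and a balanced panel, the prominence of the mode can fall to order $(\log L/L)^{3/7}$ before modal factor analysis becomes impossible. For at most eight factors, a semidefinite relaxation and a low-degree lower bound meet at the larger order $L^{-3/(7+r)}$, up to logarithmic factors and powers of the degree.

Three questions remain open. The first is the computational exponent for $r>2s+2$. It may take a different form, as it does in block models with very many communities (Chin et al., 2025). The second is the threshold when $N$ and $T$ have different orders. The third is whether a gap remains when the error densities are required to be unimodal.

## Appendix

Let $p_{it}(x)=g_{it}(x-\theta_{it})$. For $a,b\in\mathcal B$, Taylor's formula with Assumptions 2 and 3 gives the first inequality below. Condition (2.1) and the boundedness of $\mathcal B$ give the second:
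$$|EK_h(X_{it}-a'b)-p_{it}(a'b)|\le Ch^s,\tag{A.1}$$
$$\gamma\,(a'b-\theta_{it})^2\le C\{p_{it}(\theta_{it})-p_{it}(a'b)\}.\tag{A.2}$$
Write $\bar{\mathbb M}(\Theta^*)=(NT)^{-1}\sum_{i,t}p_{it}(\theta^*_{it})$.

In Example 2.1, put $\ell_\theta=p_\theta/p_0-1$, $\rho=k*k$ and $\sigma=\epsilon^2h^{2s+1}/c_0$. Since $k$ is even and $p_0=c_0$ on the support of $\ell_\theta$,
$$\int\ell_\theta\,p_0=0,\qquad\int\ell_\theta\ell_{\theta^*}\,p_0=\sigma\rho\Big(\frac{\theta-\theta^*}h\Big).\tag{A.3}$$
The function $\rho$ is smooth and supported in $[-2,2]$, and its moments of orders $0,\dots,3r-1$ vanish.

### A Proof of Theorem 3.1

**Proof of (a).** By (A.1) and the definition of $\hat\Theta$,
$$\bar{\mathbb M}(\Theta)-\bar{\mathbb M}(\hat\Theta)\le Ch^s+2\sup|\mathbb M-E\mathbb M| .$$
Rounding all $a_i,b_t$ to a grid of mesh $L^{-2}$ changes $\mathbb M$ and $E\mathbb M$ by at most $Ch^{-2}L^{-2}\le Ch^s$. The logarithm of the number of rounded parameters is at most $CU\log L$. Each $K_h(X_{it}-a'b)$ is bounded by $C/h$ and has variance at most $C/h$. Bernstein's inequality and a union bound therefore give
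$$E\sup|\mathbb M-E\mathbb M|\le Ch^s+C\sqrt{\frac{\log L}{Lh}}+C\frac{\log L}{Lh}\le Ch^s .$$
The claim follows from (A.2).

**Proof of (b).** By symmetry assume $T=L$. Use Example 2.1 with $h=(\log L/L)^{1/(2s+1)}$ and a small constant $\epsilon$. Its prior is supported in $\mathcal P(\gamma)$ whenever $\gamma\le\epsilon\gamma_{\rm stat}/2$.

Fix $i$. Reveal all factors and all coordinates of all loadings, except the first coordinate $\xi$ of $\lambda_i$. Only series $i$ is then informative about $\xi$. Let $P_+$ and $P_-$ be its laws given $\xi>0$ and $\xi<0$, and let $P_0=p_0^{\otimes T}$. If $\xi,\xi^*$ are independent draws conditioned on the given sign, (A.3) yields
$$\int\Big(\frac{dP_\pm}{dP_0}-1\Big)^2dP_0=E\prod_{t=1}^T\Big\{1+\sigma\rho\Big(\frac{(\xi-\xi^*)f_{t1}}h\Big)\Big\}-1 .$$
As $|f_{t1}|\ge1/2$, the product equals one unless $|\xi-\xi^*|\le4h$. The right side is thus at most $Che^{CT\sigma}\le ChL^{C\epsilon^2}$, which tends to zero for small $\epsilon$.

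For large $L$, the total variation distance between $P_+$ and $P_-$ is therefore at most $1/2$. Every guess of the sign of $\xi$ then fails with probability at least $1/4$. Since $|\xi f_{t1}|\ge1/4$, an estimate of $\theta_{it}$ with error below $1/4$ reveals that sign. Each entry thus has Bayes risk at least $1/64$. ∎

### B Proof of Theorem 3.2

We use the following bound (Tropp, 2015, Theorem 4.1.1). If the $d_1\times d_2$ matrices $W_j$ satisfy $\sum W_jW_j'\preceq I$ and $\sum W_j'W_j\preceq I$, and the $\varepsilon_j$ are independent random signs, then
$$E\Big\|\sum\varepsilon_jW_j\Big\|_S\le\sqrt{2\log(d_1+d_2)}.\tag{B.1}$$

**Lemma B.1.** *Under the conditions of Theorem 3.2, $E\sup_{Z\in\mathcal Z}|\langle S-ES,Z\rangle|\le Ch^s$.*

**Proof of Lemma B.1.** First, give the Sobolev space of order $r$ on $\mathcal B$ the norm
$$\|w\|_h^2=h^{-r}\sum_{|\nu|\le r}h^{2|\nu|}\int_{\mathcal B}|\partial^\nu w|^2 .$$
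The Sobolev embedding on cubes of side $h$ gives $|w(a)|\le C\|w\|_h$. Let $\Gamma$ be the Gram matrix of the evaluation functionals at the points of $\mathcal Q$. It is positive definite, and its diagonal is bounded by $C$. If $\mathbf w=(w(a))_{a\in\mathcal Q}$, then $\mathbf w'\Gamma^{-1}\mathbf w\le\|w\|_h^2$, because the left side is the squared norm of an orthogonal projection of $w$.

Define
$$\Sigma_i=\sum_tS_{it}\Gamma^{-1}S_{it}',\qquad\Sigma_t=\sum_iS_{it}'\Gamma^{-1}S_{it},$$
and let $\tau^2$ be the largest diagonal entry among these $N+T$ matrices. Taking $w(b)=K_h(X_{it}-a'b)$ gives
$$\Sigma_i(a,a)\le Ch^{-r-2}\sum_t\operatorname{vol}\{b\in\mathcal B:|X_{it}-a'b|\le h\}.$$
The volumes are independent over $t$, are bounded by $C$, and have means at most $Ch$. The same reasoning applies to $\Sigma_t$. The Chernoff bound and a union bound give
$$E\tau^2\le Ch^{-r-2}\{Uh+\log(2Uq)\}\le CUh^{-r-1},\tag{B.2}$$
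where we used $\log(2Uq)\le C\log U\le CLh$.

Second, by symmetrization it suffices to bound the expected supremum of $|\langle(\varepsilon_{it}S_{it}),Z\rangle|$ for independent signs $\varepsilon_{it}$. Condition on the data. If $\tau=0$, all $S_{it}$ vanish. Otherwise set
$$A_v=\tau\Gamma+\tau^{-1}\Sigma_v,\qquad W_{it}=A_i^{-1/2}S_{it}A_t^{-1/2}.$$
Since $A_t^{-1}\preceq\tau^{-1}\Gamma^{-1}$,
$$\sum_tW_{it}W_{it}'\preceq A_i^{-1/2}(\tau^{-1}\Sigma_i)A_i^{-1/2}\preceq I .$$
Likewise $\sum_iW_{it}'W_{it}\preceq I$. By (B.1), the block matrix $W=(\varepsilon_{it}W_{it})$ satisfies $E_\varepsilon\|W\|_S\le C\sqrt{\log U}$.

Third, factor $Z\in\mathcal Z$ as $Z_{vw}=\Xi_v\Xi_w'$. Because $Z_{vv}$ is diagonal with trace one,
$$\|A_v^{1/2}\Xi_v\|^2=\operatorname{tr}(A_vZ_{vv})\le\max_aA_v(a,a)\le C\tau .$$
Hence
$$NT\,|\langle(\varepsilon_{it}S_{it}),Z\rangle|=\Big|\sum_{i,t}\varepsilon_{it}\operatorname{tr}\{(A_i^{1/2}\Xi_i)'W_{it}(A_t^{1/2}\Xi_t)\}\Big|\le C\tau\sqrt{NT}\,\|W\|_S .$$
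Taking expectations and using (B.2) gives the bound $C\{\log U/(Lh^{r+1})\}^{1/2}=Ch^s$. ∎

**Proof of Theorem 3.2.** Let $\bar S_{it}(a,b)=p_{it}(a'b)$. Round the true loadings and factors to $\mathcal Q$, and stack the indicator vectors of the rounded values into a vector $z$. Then $Z^0=zz'\in\mathcal Z$. Since $p_{it}$ is Lipschitz, $\langle\bar S,Z^0\rangle\ge\bar{\mathbb M}(\Theta)-Ch^s$.

Every block $Z_{it}$ is a probability distribution, so (A.1) gives $|\langle ES-\bar S,Z\rangle|\le Ch^s$ on $\mathcal Z$. The near optimality of $\hat Z$ now implies
$$\bar{\mathbb M}(\Theta)-\langle\bar S,\hat Z\rangle\le Ch^s+2\sup_{Z\in\mathcal Z}|\langle S-ES,Z\rangle| .$$
By Jensen's inequality and (A.2),
$$d^2(\tilde\Theta,\Theta)\le\frac1{NT}\sum_{i,t}\sum_{a,b}\hat Z_{it}(a,b)(a'b-\theta_{it})^2\le\frac C\gamma\{\bar{\mathbb M}(\Theta)-\langle\bar S,\hat Z\rangle\}.$$
Lemma B.1 completes the proof. ∎

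### C Proof of Theorem 3.3

Identify a set $G$ of cells $(i,t)$ with the bipartite graph having those edges. For a nonempty set $\mathcal S$ of vertices, called *pinned*, let $G/\mathcal S$ be the multigraph obtained by merging $\mathcal S$ into one vertex. A *bridge* is an edge that lies on no cycle. Put
$$\Omega=\{x\in\mathbb R^{2r}:1/2\le|x_j|\le2\text{ for all }j\},\qquad R(x,y)=\rho(x'y/h).$$
We use two classical results.

*Ear decomposition* (Robbins, 1939). A connected multigraph without bridges can be built from any one of its vertices by successively adding ears. An ear is a path whose two ends, possibly equal, are already present and whose interior vertices are new.

*Grothendieck's inequality* (see Pisier, 2012). Let $\nu$ be a finite signed measure on $\Omega^2$, and let $\xi,\eta$ be continuous maps from $\Omega$ to a real Hilbert space. Then
$$\Big|\int\langle\xi(x),\eta(y)\rangle\,d\nu\Big|\le2\sup\|\xi\|\,\sup\|\eta\|\sup_{|w_1|,|w_2|\le1}\Big|\int w_1(x)w_2(y)\,d\nu\Big| .$$
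This form follows from the matrix version by uniform approximation with simple functions.

**Lemma C.1.** *Let $n\ge1$, and let $w_1,\dots,w_{n-1}$ be measurable functions bounded by one in absolute value. The path kernel*
$$R_n(x_0,x_n)=\int_{\Omega^{n-1}}\prod_{l=1}^nR(x_{l-1},x_l)\prod_{l=1}^{n-1}w_l(x_l)\,dx_l$$
*can be written on $\Omega^2$ as $\langle\xi(x_0),\eta(x_n)\rangle$, with $\xi,\eta$ continuous and*
$$\sup\|\xi\|\,\sup\|\eta\|\le C^nh^{(2r-1)(n-1)-(r-1)n}.$$

**Proof of Lemma C.1.** For $x\in\Omega$, the slab $\{y:|x'y|\le2h\}$ meets any fixed bounded set in volume at most $Ch$. Hence $\|R(x,\cdot)\|_{L^2(\Omega)}\le Ch^{1/2}$.

By Plancherel's theorem, the operator with kernel $\exp(\mathrm i\omega x'y/h)$ has norm $(2\pi h/|\omega|)^r$ on $L^2(\mathbb R^{2r})$. The vanishing moments of $\rho$ imply $\int|\hat\rho(\omega)||\omega|^{-r}d\omega<\infty$. By Fourier inversion, the operator $\mathcal R$ with kernel $R$ has norm at most $Ch^r$ on $L^2(\Omega)$.

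For $n\ge2$, take $\xi(x)=R(x,\cdot)$ and $\eta(y)=w_1\mathcal Rw_2\cdots\mathcal Rw_{n-1}R(\cdot,y)$, where $\mathcal R$ occurs $n-2$ times. The product of the norms is at most $C^nh^{1+r(n-2)}$, which is the stated bound.

For $n=1$, let $\zeta$ be a smooth cutoff equal to one on $\Omega$, with compact support in $\{|y_1|>1/4\}$. Use coordinates $y=b(1,hz)$, where $(b,z)\in\mathbb R\times\mathbb R^{2r-1}$. Let $\xi(x)$ be the function $(b,z)\mapsto\zeta(y)\rho(u)$, where
$$u=x'y/h=b(x_1/h+x_{-1}'z).$$
On its support, $|u|\le2$, $1/4\le|b|\le C$ and $\|hz\|\le C$. Also $\partial_bu=u/b$, $\partial_zu=bx_{-1}$ and $\partial_b\partial_zu=x_{-1}$, and all other derivatives of $u$ vanish. Thus the derivatives of $\xi(x)$ up to order $2r$ are bounded by $C$.

The Jacobian is $dy=|bh|^{2r-1}db\,dz$, so the support of $\xi(x)$ has measure at most $Ch^{2-2r}$. Hence $\|\xi(x)\|\le Ch^{1-r}$ in the Sobolev space $H^{2r}(\mathbb R^{2r})$. Let $\eta(y)$ represent evaluation at the coordinates of $y$ in this space. By the Sobolev embedding, $\eta$ is continuous and bounded by $C$. ∎

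**Lemma C.2.** *Suppose that $G/\mathcal S$ is connected and has no bridges, with $m$ edges and $j$ unpinned vertices. For all values $x_v\in\Omega$, $v\in\mathcal S$, and all measurable weights $|w_v|\le1$,*
$$\Big|\int_{\Omega^j}\prod_{uv\in G}R(x_u,x_v)\prod_{v\notin\mathcal S}w_v(x_v)\,dx_v\Big|\le C^mh^{(2r-1)j-(r-1)m}.$$

**Proof of Lemma C.2.** Build $G/\mathcal S$ from the merged vertex and use induction on the number of ears. The case of no ears is trivial.

Suppose that the last ear has $n$ edges. Its $n-1$ interior vertices meet no other edges, so integrating them out produces the kernel of Lemma C.1 at the two ends. If the ends coincide or one is pinned, this kernel is a function of at most one free variable, and it can be absorbed into a weight. Otherwise apply Grothendieck's inequality, with $\nu$ the signed measure that the rest of the graph induces on the two ends. This replaces the kernel by two additional weights bounded by one.

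In either case, removing the ear costs a factor of at most $2C^nh^{(2r-1)(n-1)-(r-1)n}$ and leaves an integral of the same form. The exponents add up to the one stated. ∎

Now fix the cell $(i,t)$ in Theorem 3.3(a), and call its two vertices the *roots*. Let $\operatorname{rk}(G)$ be the number of edges in a spanning forest of $G/\{\text{roots}\}$. This equals the number of nonroot vertices of $G$ minus the number of its components that contain no root. It satisfies $\operatorname{rk}(G)\le|G|$ and $\operatorname{rk}(G\cup H)\le\operatorname{rk}(G)+\operatorname{rk}(H)$.

Let starred variables denote an independent copy of the loadings and factors. Give each series the label $x_v=(\lambda_v,\lambda_v^*)$ and each period the label $x_v=(f_v,-f_v^*)$. The labels are independent, with fixed smooth densities $\pi_v$ supported in $\Omega$. For each cell $uv$ we have $x_u'x_v=\theta_{uv}-\theta^*_{uv}$.

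**Lemma C.3.** *For every $G$ with $m$ edges, and all values in $\Omega$ of the two root labels,*
$$\Big|E\Big[\prod_{uv\in G}R(x_u,x_v)\,\Big|\,\text{root labels}\Big]\Big|\le C^mh^{(2r-1)\operatorname{rk}(G)-(r-1)m}.$$

**Proof of Lemma C.3.** Let $\mathcal S_0$ consist of the roots and one vertex from each component without a root. It suffices to prove the bound given the labels in $\mathcal S_0$. The multigraph $G/\mathcal S_0$ is connected and has $j=\operatorname{rk}(G)$ unpinned vertices.

Deleting its bridges leaves connected pieces without bridges, some of which may be single vertices. The bridges join these pieces into a tree, which we root at the piece containing the merged vertex. Call a leaf of this tree, other than the root piece, a *pendant*. If there are no pendants, Lemma C.2 gives the result.

First, we integrate out one pendant $H$, with $m_H$ edges and $v_H$ vertices. It is attached by a single bridge $uo$, with $o$ in $H$. Let $\varphi(x)$ be the expectation of the product of $R$ over the edges of $H$, given $x_o=x$. Then $H$ and its bridge contribute
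$$I_H(x_u)=\int\rho(x_u'x/h)\,\pi_o(x)\varphi(x)\,dx .$$
We claim that for $x\in\Omega$, $\|y\|\le2$ and $0\le l\le3r$, the directional derivatives satisfy
$$|\partial_y^l\varphi(x)|\le C^{m_H+1}h^{(2r-1)(v_H-1)-(r-1)m_H}.\tag{C.1}$$

To see this, let $A_\tau=I+\tau yx'/\|x\|^2$ for small $\tau$, so that $A_\tau x=x+\tau y$. In the integral defining $\varphi(A_\tau x)$, substitute $x_v=A_{v,\tau}z_v$. Here $A_{v,\tau}=A_\tau$ if $v$ is on the same side of the bipartition as $o$, and $A_{v,\tau}=(A_\tau')^{-1}$ otherwise. The matrices cancel in the inner product along every edge. Thus $\varphi(x+\tau y)$ equals the integral defining $\varphi(x)$ with each $\pi_v(z)$ replaced by $\pi_v(A_{v,\tau}z)|\det A_{v,\tau}|$.

At $\tau=0$, the derivatives of these weights up to order $3r$ are supported in $\Omega$ and bounded by $C$. Leibniz's rule gives at most $v_H^{3r}\le C^{m_H+1}$ terms. Lemma C.2 with $\mathcal S=\{o\}$ bounds each term, which proves (C.1).

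By the vanishing moments, $\rho$ is the derivative of order $3r$ of a smooth compactly supported function. Integrating by parts $3r$ times in the direction $y=x_u/\|x_u\|^2$ gives
$$\sup_\Omega|I_H|\le C^{m_H+1}h^{3r+(2r-1)(v_H-1)-(r-1)m_H}.\tag{C.2}$$

Second, let $p$ be the number of pendants, and remove all of them together with their bridges. The attachment vertices $u$ remain in the graph; pin them as well. Each remaining bridge of $G/\mathcal S_0$ has an attachment vertex on its side away from the root piece, so it lies on a cycle once the pinned vertices are merged. Lemma C.2 therefore applies to the remaining graph. That graph has $m-\sum m_H-p$ edges and at least $j-\sum v_H-p$ unpinned vertices.

Finally, multiply its bound by the $p$ bounds (C.2) and average over the newly pinned labels. The exponent of $h$ is at least
$$(2r-1)j-(r-1)m+p\{3r-2(2r-1)+(r-1)\}=(2r-1)j-(r-1)m+p .$$
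Since $h\le1$, the lemma follows. ∎

Let $P_0=p_0^{\otimes NT}$, and let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ refer to $L^2(P_0)$. Normalize $Y$ so that $EY=0$ and $EY^2=1$. For an array $z\in\mathbb R^{N\times T}$, define
$$\ell_G(z)=\prod_{e\in G}\ell_{\theta_e}(z_e),\qquad\mu_G(z)=E\,\ell_G(z),\qquad\mu_G^Y(z)=E[Y\ell_G(z)],$$
where the expectations are over the loadings and factors. Define $\kappa_G$ recursively by
$$\sum_{H\subseteq G}\kappa_H\,\mu_{G\setminus H}=\mu_G^Y .$$
Here $\mu_\emptyset=1$ and $\kappa_\emptyset=0$.

Call a function of $(z_e)_{e\in G}$ *degenerate* if it integrates to zero against $p_0$ in each of these coordinates. By (A.3) and induction, $\mu_G$, $\mu_G^Y$ and $\kappa_G$ are bounded and degenerate. The next lemma adapts the bound of Schramm and Wein (2022) to our observations.

**Lemma C.4.** *If $V$ is square-integrable and has degree at most $D$, then*
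$$E[YV]^2\le E[V^2]\sum_{|G|\le D}2^{|G|}\|\kappa_G\|_0^2 .$$

**Proof of Lemma C.4.** Put
$$\Psi_H=\kappa_H(X)\prod_{e\in H}\frac{p_0(X_e)}{p_{\theta_e}(X_e)},\qquad\Psi=\sum_{|H|\le D}\Psi_H .$$
Given the loadings and factors, $\Psi_H$ has mean zero in each coordinate $X_e$ with $e\in H$. The $\Psi_H$ are therefore orthogonal. Since $p_0/p_\theta\le2$, we have $E\Psi_H^2\le2^{|H|}\|\kappa_H\|_0^2$. By the Cauchy–Schwarz inequality, it suffices to show that $E[YV]=E[\Psi V]$.

For fixed $N$ and $T$, the likelihood ratio with respect to $P_0$ is bounded above and below, so $V\in L^2(P_0)$. The mixed differences of $V$ in any $D+1$ distinct coordinates vanish. Its Hoeffding decomposition under $P_0$ is thus a sum of degenerate functions $V_G$ with $|G|\le D$.

For each such function, $E[YV_G]=\langle V_G,\mu_G^Y\rangle_0$. If $H\not\subseteq G$, then $E[\Psi_HV_G]=0$. If $H\subseteq G$, the degeneracy of $V_G$ gives
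$$E[\Psi_HV_G]=E\int V_G\,\kappa_H\prod_{e\in G\setminus H}(1+\ell_{\theta_e})\,dP_0=\langle V_G,\kappa_H\mu_{G\setminus H}\rangle_0 .$$
Summing over $H$ and using the recursion proves the identity. ∎

**Proof of Theorem 3.3.** First, we bound the moments. Let $m=|G|$ and $j=\operatorname{rk}(G)$. By (A.3),
$$\|\mu_G^Y\|_0^2=\sigma^mE\Big[YY^*\prod_{uv\in G}R(x_u,x_v)\Big].$$
The product $YY^*$ is a function of the root labels, and $E|YY^*|\le1$. The same formula without $YY^*$ gives $\|\mu_G\|_0^2$. Lemma C.3 therefore yields
$$\max\{\|\mu_G\|_0^2,\|\mu_G^Y\|_0^2\}\le(C\epsilon^2)^m\,h^{(2s+1+r)j}\,h^{(2s+2-r)(m-j)}\le(C\epsilon^2)^mU^{-j}.\tag{C.3}$$
The last step uses $r\le2s+2$ and the choice of $h$.

Second, we bound the cumulants. Denote the right side of (C.3) by $\omega(G)^2$. Subadditivity of the rank gives $\omega(H)\omega(G\setminus H)\le\omega(G)$ for $H\subseteq G$. Norms multiply over disjoint sets of coordinates, and
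$$1+\sum_{l=1}^{m-1}\binom ml2^ll!\le2^mm!\,(e^{1/2}-1)\le2^mm! .$$
The recursion and induction on $m$ now give
$$\|\kappa_G\|_0\le2^mm!\,\omega(G).\tag{C.4}$$

Third, $\kappa_G=0$ if some component of $G$ contains no root. To see this, let $G_2$ be the union of those components and $G_1=G\setminus G_2$. By independence, $\mu^Y_G=\mu^Y_{G_1}\mu_{G_2}$, and $\mu_{G\setminus H}=\mu_{G_1\setminus H}\mu_{G_2}$ for $H\subseteq G_1$. By induction, $\kappa_H=0$ for every proper subset $H$ of $G$ that meets $G_2$. Hence
$$\kappa_G=\Big(\mu_{G_1}^Y-\sum_{H\subseteq G_1}\kappa_H\mu_{G_1\setminus H}\Big)\mu_{G_2}=0 .$$

Fourth, we count the remaining graphs. Such a graph has exactly $j=\operatorname{rk}(G)\le m$ nonroot vertices. These can be chosen in at most $(2U)^j$ ways. The edges then lie among at most $(j+2)^2\le9m^2$ cells, so they can be chosen in at most $(9m^2)^m/m!$ ways. By (C.4),
$$\sum_{|G|\le D}2^{|G|}\|\kappa_G\|_0^2\le\sum_{m=1}^D\sum_{j=0}^m(2U)^j\frac{(9m^2)^m}{m!}\,2^m(2^mm!)^2(C\epsilon^2)^mU^{-j}\le\sum_{m=1}^D(C_1m^3\epsilon^2)^m$$
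for a constant $C_1$. If $C_1D^3\epsilon^2\le1/2$, the last sum is at most $C_1\epsilon^2\sum_{m\ge1}m^32^{1-m}\le C\epsilon^2$. Applying Lemma C.4 to $V-EV$ proves (a).

Finally, for (b), use Example 2.1 with $r_*$ factors, appending zero coordinates if $r>r_*$. Take $h=U^{-1/(2s+1+r_*)}$ and $\epsilon=2cD^{-3/2}$. Choose $c$ so small that (a) applies with $C\epsilon^2\le1/2$. The prior is then supported in $\mathcal P(\gamma)$, and $\operatorname{Var}(\theta_{it})\ge1/16$. By (a), every statistic $V$ of degree at most $D$ satisfies
$$E(V-\theta_{it})^2\ge(1-C\epsilon^2)\operatorname{Var}(\theta_{it})\ge1/32 ,$$
where the left side is infinite if $V$ is not square-integrable. Averaging over $(i,t)$ bounds the Bayes risk from below, and hence the maximal risk. ∎

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70, 191–221.

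Bandeira, A. S., Chen, Y., Lederman, R. R. and Singer, A. (2020). Non-unique games over compact groups and orientation estimation in cryo-EM. *Inverse Problems*, 36, 064002.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica*, 89, 875–910.

Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 1025–1049.

Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*. Reidel.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

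Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the mode. *Journal of Econometrics*, 170, 92–101.

Kireeva, A., Bandeira, A. S. and Kunisky, D. (2024). Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.

Kunisky, D. (2025). Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.

Li, Z. (2026). Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 52. arXiv:2308.15728.

Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 237–323.

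Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC 2008*, 245–254.

Robbins, H. E. (1939). A theorem on graphs, with an application to a problem of traffic control. *American Mathematical Monthly*, 46, 281–283.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 1833–1858.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Sun, Z. and Tu, Y. (2024). Factors in fashion: Factor analysis towards the mode. arXiv:2409.19287.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.

Yao, W. and Li, L. (2014). A new regression model: Modal linear regression. *Scandinavian Journal of Statistics*, 41, 656–671.
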